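# DIMINISHING STEP-SIZES FOR MONOTONE INCLUSIONS WITHOUT STRONG MONOTONICITY: A SHARP CRITERION IN HILBERT SPACES AND DIVERGENCE IN $\ell_p$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-operator forward-reflected-backward algorithm with diminishing, non-summable step-sizes $\lambda_n$ needs no Lipschitz constant, but its convergence theory assumes strong monotonicity. We study it without that assumption. In a Hilbert space of dimension at least two, it converges weakly to a solution of every solvable problem if and only if $\sum\lambda_n^2=\infty$. Our main result is that no diminishing, non-summable sequence works in $\ell_p$ or $L_p[0,1]$, $1<p<\infty$, $p\ne2$. For each such sequence there is a maximal monotone operator with a zero whose proximal point iterates do not converge weakly. The same holds in every smooth, strictly convex, reflexive space containing an isometric copy of a non-Hilbert space $\ell_p(X)$, so the Brézis–Lions theorem has no analogue for monotone operators in these spaces. The construction also shows that there, with a constant step-size, the last-iterate residual obeys no convergence rate.

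**2020 Mathematics Subject Classification:** 47H05, 47J25, 46B20, 49M27.

**Keywords:** Monotone inclusion, diminishing step-size, proximal point algorithm, weak convergence.

## 1. Introduction

We first fix the terminology. Let $E$ be a real Banach space. An operator $A:E\to2^{E^*}$ is *monotone* if $\langle x-y,a-b\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is *maximal* if its graph lies in no larger monotone graph, and *strongly monotone* if this pairing dominates a positive multiple of $\|x-y\|^2$. A map $N:E\to E^*$ is *$\mu$-cocoercive*, $\mu>0$, if
$$\langle x-y,Nx-Ny\rangle\ge\mu\|Nx-Ny\|^2 .$$
A sequence of positive numbers is *diminishing* if it tends to zero.

Let $L:E\to2^{E^*}$ be maximal monotone, let $M:E\to E^*$ be monotone and $\gamma$-Lipschitz, and let $N$ be $\mu$-cocoercive. We study the problem
$$\text{find } x\in E \text{ such that } 0\in(L+M+N)x, \tag{1.1}$$
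which is always assumed to have a solution.

In Hilbert spaces, (1.1) is solved by the methods of Davis and Yin [6] and of Malitsky and Tam [9], with step-sizes limited by $\mu$ or $\gamma$. To avoid these constants, Hieu et al. [15] proposed the iteration
$$x_{n+1}=(J+\lambda_nL)^{-1}\big(Jx_n-\lambda_nMx_n-\lambda_{n-1}(Mx_n-Mx_{n-1})-\lambda_nNx_n\big) \tag{1.2}$$
with $J$ the identity and $\{\lambda_n\}$ diminishing and non-summable. Adamu et al. [1] extended it to 2-uniformly convex and uniformly smooth spaces, with $J$ the normalized duality map. Both papers prove strong convergence when $M$ is strongly monotone.

**Remark 1.1.** The methods of [6, 9] do not need strong monotonicity. Hence the results of [1, 15] remove the constants only for a smaller class of problems, which excludes bilinear saddle point problems. Linesearch and adaptive rules [11, 12] offer another way to avoid the constants, but their step-sizes depend on the iterates.

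**Question.** For which diminishing sequences, and in which spaces, does (1.2) converge without strong monotonicity?

For $M=N=0$, iteration (1.2) is the proximal point algorithm
$$x_{n+1}=(J+\lambda_nL)^{-1}Jx_n. \tag{1.3}$$
Brézis and Lions [4] proved that in a Hilbert space it converges weakly if $\sum\lambda_n^2=\infty$, with residual $O\big((\sum_{k\le n}\lambda_k^2)^{-1/2}\big)$. Reich [13] extended the convergence theorem to *accretive* operators in a class of spaces that includes $\ell_p$. A related step-size condition appears for the finite-dimensional extragradient method in [7]. For *monotone* operators from $E$ to $E^*$, the weak convergence theorems of [3, 8] keep the step-sizes bounded away from zero.

We show that this last restriction reflects a real obstruction. For diminishing step-sizes we prove the following.

1. In Hilbert spaces of dimension at least two, $\sum\lambda_n^2=\infty$ is the exact condition for (1.2) to converge weakly to a solution of every problem. No regularity of $\{\lambda_n\}$ is needed (Theorem 3.2).
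2. In the spaces considered in [1], this condition makes some weak cluster point a solution, provided $\{\lambda_n\}$ is nonincreasing. In finite dimensions the whole sequence then converges (Theorem 3.2).
3. In a smooth, strictly convex, reflexive space that contains a non-Hilbert $\ell_p(X)$ isometrically, every diminishing, non-summable sequence fails, however slowly it tends to zero. The failure already occurs for (1.3) (Theorem 3.3).

The proof of the third statement builds an orbit of a monotone operator that slows down almost to rest and then speeds up again, infinitely often and with little loss of norm. In a Hilbert space this cannot happen, because the residual never increases along (1.3).

## 2. Preliminaries

Throughout, $E$ is smooth, strictly convex and reflexive, $1<p<\infty$, and $q=p/(p-1)$.

**Definition 2.1.** In a smooth space, $Jx$ denotes the derivative of $\frac12\|\cdot\|^2$ at $x$, and $jx=\|x\|^{p-2}Jx$ that of $\frac1p\|\cdot\|^p$. Put
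$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

On $L_p(\Omega;X)$ the map $j$ acts pointwise. Direct expansion gives
$$2\langle z-x,Jy-Jz\rangle=\phi(x,y)-\phi(x,z)-\phi(z,y). \tag{2.1}$$

**Lemma 2.2.** ([2, 14]) *If $L$ is maximal monotone and $\lambda>0$, then $(J+\lambda L)^{-1}$ is single-valued and everywhere defined. The operator $L+M+N$ in (1.1) is maximal monotone. If $E$ is 2-uniformly convex, there is $\kappa>0$ such that $\|x-y\|^2\le\kappa\phi(x,y)$ for all $x,y$.*

**Definition 2.3.** We say that $E$ satisfies **(H)** if it contains an isometric copy of a space $\ell_p(X)$ that is not a Hilbert space.

Under (H) we may take $X=\mathbb R$ if $p\ne2$, and $X$ a smooth non-Euclidean plane if $p=2$. We fix such a pair $(p,X)$ for the remaining three lemmas. Integrals in $\alpha$ are averages over $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\sigma(\tau)=\min\{1,\tau^2\}$.

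**Lemma 2.4.** *There are a probability measure $\zeta$ on a compact interval and continuous functions $\mathbf a,\mathbf b\in Y:=L_p(\zeta;X)$, with $\|\mathbf a\|=1$, such that*
$$h(t)=\tfrac1p\|\mathbf a+t\mathbf b\|^p$$
*is $C^\infty$ and $h''(0)$, $h'''(0)$, $h^{(4)}(0)$ are nonzero.*

*Proof.* Choose $x,x'\in X$ such that $h_0(t)=\frac1p\|x+tx'\|^p$ is not a polynomial of degree at most two. For $p\ne2$ take $x=0$ and $x'\neq0$. For $p=2$ take a pair violating the parallelogram law.

Let $\zeta$ have a smooth density supported near $0$, and put $\mathbf a(z)=x+zx'$ and $\mathbf b(z)=x'$. Then $h$ is a positive mollification of $h_0$. If the support is small, $h$ is not a polynomial of degree at most two. Being positive, it is not a cubic either. Thus $h^{(4)}\ne0$ on some interval, on which $h''$ and $h'''$ have finitely many zeros. Translate $t$ and rescale $\mathbf a,\mathbf b$. □

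We shall use the identities
$$\langle\mathbf b,j(\mathbf a+t\mathbf b)\rangle=h'(t),\qquad \langle\mathbf a,j(\mathbf a+t\mathbf b)\rangle=ph(t)-th'(t). \tag{2.2}$$

The next lemma makes acceleration possible. It is modelled on second-harmonic generation in nonlinear optics.

**Lemma 2.5.** *There are a probability measure $\nu_0$ and a finite positive measure $\nu_1$ on $[1,4]$, a continuous map $\varphi:\mathbb T\to\operatorname{span}\{\mathbf a,\mathbf b\}$, and constants $\beta\ne0$, $C>0$ such that*
$$G(\tau)=\int\cos\omega\tau\,d\nu_0(\omega),\qquad \Gamma(\tau)=\iint\langle\varphi(\alpha-\omega\tau),j\varphi(\alpha)\rangle\,d\alpha\,d\nu_1(\omega)$$
*have the following properties. The functions $G$ and $\Gamma'$ are Schwartz functions, $\Gamma(0)=1$, $\Gamma'(0)=0$, $1-G\ge C^{-1}\sigma$, and*
$$\Gamma'(\tau)+\Gamma'(-\tau)=\beta\,\tau G'(\tau). \tag{2.3}$$

*Proof.* Put $\psi(\alpha)=\cos\alpha+\sin2\alpha$ and $\varphi=\mathbf a+b\psi\mathbf b$ with $b>0$. By (2.2),
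$$g(t):=\int\langle\varphi(\alpha-t),j\varphi(\alpha)\rangle\,d\alpha=\text{const}+b\int\psi(\alpha-t)\,h'(b\psi(\alpha))\,d\alpha .$$
This is a trigonometric polynomial of degree at most two, and $g'(0)=-\int(h(b\psi))'\,d\alpha=0$. Hence
$$g(t)-g(-t)=g_0(2\sin t-\sin2t),$$
where
$$g_0=b\int h'(b\psi(\alpha))\sin\alpha\,d\alpha=\tfrac14h'''(0)b^3+O(b^4).$$
Fix $b$ so that $g_0\ne0$.

Let $\nu$ be a probability measure with a smooth density compactly supported in $(1,2)$. Define
$$F(\tau)=\int\cos\omega\tau\,d\nu(\omega),\qquad G(\tau)=\frac1{\ln2}\int_1^2F(t\tau)\frac{dt}t .$$
Then $G$ is a Schwartz function of the required form, with $\nu_0$ absolutely continuous. Since $G''(0)<0$, $G<1$ away from $0$, and $G$ vanishes at infinity, we have $1-G\ge C^{-1}\sigma$. Moreover,
$$\tau G'(\tau)=\frac{F(2\tau)-F(\tau)}{\ln2}.$$

Take $d\nu_1=b_1\omega^{-1}d\nu$, with $b_1>0$ chosen so that $\Gamma(0)=1$. Then $\Gamma'(\tau)=b_1\int g'(\omega\tau)\,d\nu$ is a Schwartz function vanishing at $0$, and
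$$\Gamma'(\tau)+\Gamma'(-\tau)=2b_1g_0\big(F(\tau)-F(2\tau)\big).$$
This gives (2.3). □

Next define
$$e(c)=\int\langle\mathbf a,j(\mathbf a+c\cos\alpha\,\mathbf b)\rangle\,d\alpha .$$
By (2.2), $e$ is smooth and
$$e(c)=1+\tfrac{p-2}4h''(0)c^2+\tfrac{p-4}{64}h^{(4)}(0)c^4+O(c^6).$$
So $e$ is not constant near $0$. Fix $c_0>0$ such that $e'(c_0)\ne0$ and $\frac12\le e\le2$ on $[0,2c_0]$.

On $\mathbb R^3$, let $\mathbf 1=(1,1,1)$ and consider the skew map
$$Sy=(y_2-y_3,\;y_3-y_1,\;y_1-y_2).$$
Powers of vectors are taken coordinatewise. The last lemma steers the periodic rock-paper-scissors dynamics (cf. [10]) by arbitrarily weak controls. These will be implemented by fast oscillations, as in the dither technique of control theory.

**Lemma 2.6.** *There are a compact set $\mathcal Y\subset(0,\infty)^3$, a point $y^\circ\ne\mathbf 1$ and a constant $C$ with the following property. For each $\delta\in(0,1)$ there are smooth maps $y:\mathbb R\to\mathcal Y$ and $c:\mathbb R\to[0,2c_0]^3$, equal to $\mathbf 1$ and $0$ respectively outside a compact interval, such that*
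$$\xi_i=y_i^{p-1}\big(1-\delta+\delta e(c_i)\big)\quad\text{satisfies}\quad\dot\xi=Sy,$$
*and $|y(t)-y^\circ|\le C\delta$ for some $t$.*

*Proof.* Fix $\varepsilon>0$ so small that the compact convex set
$$\Delta=\Big\{\xi:\ \sum\xi_i=3,\ \ \sum|\xi_i|^q\le3+\varepsilon\Big\}$$
lies in $(0,\infty)^3$. Fix $\xi^\circ\in\Delta\setminus\{\mathbf 1\}$ and put $y^\circ=(\xi^\circ)^{q-1}$. The required relation between $\xi$ and $y$ reads
$$y_i=B(c_i)\xi_i^{q-1},\qquad B(c)=(1-\delta+\delta e(c))^{1-q}.$$
It therefore suffices to steer $\xi$ inside $\Delta$ from $\mathbf 1$ to $\xi^\circ$ and back.

The flow $\Phi_t$ of $\dot\xi=B(c_0)S\xi^{q-1}$ preserves $\sum\xi_i$ and $\sum\xi_i^q$. Its only rest point in $\Delta$ is $\mathbf 1$, so all its other orbits in $\Delta$ are periodic. Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. For $\xi',\xi''\in\Delta$, the curve
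$$t\mapsto\Phi_t\big(\xi'+\psi(t)(\xi''-\xi')\big)$$
starts at $\xi'$ and reaches $\xi''$ at some time greater than $1$. It solves
$$\dot\xi=B(c_0)S\xi^{q-1}+f,$$
where $f\perp\mathbf 1$ vanishes near both endpoints and $|f|=O(|\xi''-\xi'|)$. Concatenating such curves gives a smooth round trip from $\mathbf 1$ through $\xi^\circ$, with $\sup|f|$ as small as we wish.

Since $S$ is invertible on $\mathbf 1^\perp$, we can write $f=Sg$ with $g\perp\mathbf 1$ smooth and small. Put $y=B(c_0)\xi^{q-1}+g$. As $B'(c_0)\ne0$, the equations
$$B(c_i)=B(c_0)+g_i\xi_i^{1-q}$$
define smooth functions $c_i$ close to $c_0$.

Before and after the trip, keep $\xi=\mathbf 1$ and move $c_1=c_2=c_3$ smoothly between $0$ and $c_0$. During these transitions $y$ is a multiple of $\mathbf 1$, so $Sy=0=\dot\xi$. □

## 3. Main results

**Algorithm 3.1.** ([1, 15])

**Step 0.** Take $x_0,x_1\in E$ and a diminishing sequence $\{\lambda_n\}$.

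**Step 1.** For $n=1,2,\dots$, obtain $x_{n+1}$ from (1.2).

**Theorem 3.2.** *Let $E$ be 2-uniformly convex and uniformly smooth, and let $\{x_n\}$ be generated by Algorithm 3.1 for problem (1.1).*

*(a) If $E$ is a Hilbert space and $\sum\lambda_n^2=\infty$, then $\{x_n\}$ converges weakly to a solution.*

*(b) If $\{\lambda_n\}$ is nonincreasing and $\sum\lambda_n^2=\infty$, then some weak cluster point of $\{x_n\}$ is a solution. If also $\dim E<\infty$, then $\{x_n\}$ converges to it.*

*(c) If $\dim E\ge2$ and $\sum\lambda_n^2<\infty$, then for some problem (1.1) and some starting point no weak cluster point is a solution.*

*Proof.* Put $A=L+M+N$, $d_n=\|x_n-x_{n-1}\|$ and $\delta_n=Mx_n-Mx_{n-1}$. We first recall the energy estimate of [1, 9]. For a solution $x^*$, let
$$\Theta_n=\phi(x^*,x_n)+\gamma\lambda_{n-1}d_n^2-2\lambda_{n-1}\langle x_n-x^*,\delta_n\rangle .$$
Then $\Theta_n\ge(\kappa^{-1}-\gamma\lambda_{n-1})\|x_n-x^*\|^2$. Monotonicity of $L+M$ gives
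$$0\le\big\langle x_{n+1}-x^*,\ Jx_n-Jx_{n+1}+\lambda_n\delta_{n+1}-\lambda_{n-1}\delta_n-\lambda_n(Nx_n-Nx^*)\big\rangle .$$
We combine this with (2.1) and the bounds
$$2|\langle x_{n+1}-x_n,\delta_n\rangle|\le\gamma(d_n^2+d_{n+1}^2),\qquad 2\langle x_{n+1}-x^*,Nx_n-Nx^*\rangle\ge-\frac{d_{n+1}^2}{2\mu},$$
and obtain
$$\Theta_{n+1}+\Big(\frac1\kappa-\gamma\lambda_{n-1}-\gamma\lambda_n-\frac{\lambda_n}{2\mu}\Big)d_{n+1}^2\le\Theta_n .$$
Since $\lambda_n\to0$, the sequence $\{x_n\}$ is bounded, $\sum d_n^2<\infty$, and $\phi(x^*,x_n)$ converges. Moreover, (1.2) can be written as
$$Jx_n+g_n\in Jx_{n+1}+\lambda_nAx_{n+1},\qquad\|g_n\|\le(\gamma+\mu^{-1})(\lambda_nd_{n+1}+\lambda_{n-1}d_n). \tag{3.1}$$

(a) Define the 1-Lipschitz function
$$\varrho(x)=\inf\{\|x-y\|+\|a\|:\ a\in Ay\}.$$
Let $T=(I+\lambda A)^{-1}$. If $a\in Ay$, then $(y-Ty)/\lambda\in ATy$ has norm at most $\|a\|$, because $y=T(y+\lambda a)$ and $T$ is nonexpansive. Hence $\varrho(Tx)\le\varrho(x)$.

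Write $\varrho_n=\varrho(x_n)$. By (3.1),
$$\varrho_{n+1}\le\varrho_n+\|g_n\|,\qquad\lambda_n\varrho_{n+1}\le d_{n+1}+\|g_n\| .$$
So $\{\lambda_n\varrho_{n+1}\}$ is square-summable. The same holds for $\{\lambda_n\varrho_n\}$, since $\varrho_n\le\varrho_{n+1}+d_{n+1}$. The bound in (3.1) and the Cauchy–Schwarz inequality now give $\sum\varrho_n\|g_n\|<\infty$. As
$$\varrho_{n+1}^2\le\varrho_n^2+2\varrho_n\|g_n\|+\|g_n\|^2,$$
the sequence $\{\varrho_n\}$ converges. Its limit is $0$, because $\sum\lambda_n^2=\infty$. The graph of $A$ is sequentially weak-strong closed, so every weak cluster point is a solution. Opial's lemma proves (a).

(b) Split a tail of $\mathbb N$ into intervals $B_k=[n_k,n_{k+1})$ with $1\le\sum_{B_k}\lambda_n\le2$. Then
$$\sum_{B_{k+1}}\lambda_n^2\le2\lambda_{n_{k+1}}\le\frac4{|B_k|},$$
so $\sum_k1/|B_k|=\infty$. Put $o_k=\sum_{B_k}d_{n+1}$. By the Cauchy–Schwarz inequality, $\sum_ko_k^2/|B_k|<\infty$. Hence, along a subsequence, $o_k\to0$ and $x_{n_k}\rightharpoonup z$.

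For $a\in Ay$, (3.1) and (2.1) give
$$\sum_{B_k}\lambda_n\langle x_{n+1}-y,a\rangle\le\tfrac12\big(\phi(y,x_{n_k})-\phi(y,x_{n_{k+1}})\big)+\sup_n\|x_n-y\|\sum_{B_k}\|g_n\| .$$
The right side tends to $0$ along the subsequence, since $J$ is uniformly continuous on bounded sets. Thus $\langle z-y,a\rangle\le0$, and $0\in Az$ by maximality. If $\dim E<\infty$, the convergent sequence $\phi(z,x_n)$ has a null subsequence, so $x_n\to z$.

(c) Let $b$ be a nondegenerate skew bilinear form on a plane $F\subset E$. Put $M=N=0$, and define $L$ with domain $F$ by
$$Lx=\{a\in E^*:\ a|_F=b(x,\cdot)\}.$$
This is the sum of a bounded skew operator and the normal cone of $F$. It is maximal monotone, and its only zero is $0$.

Start at $x_1\in F\setminus\{0\}$. By (2.1),
$$\|x_n\|^2-\|x_{n+1}\|^2=\phi(x_{n+1},x_n)\le2\langle x_n-x_{n+1},Jx_n-Jx_{n+1}\rangle\le2\lambda_n\|b\|\,\|x_{n+1}\|\,d_{n+1}.$$
Since $d_{n+1}^2\le\kappa\phi(x_{n+1},x_n)$, we get
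$$\|x_n\|^2\le(1+4\kappa\|b\|^2\lambda_n^2)\|x_{n+1}\|^2 .$$
The iterates therefore stay in $F$ and are bounded away from $0$. □

The principal result of the paper shows that (a) does not extend to the classical Banach spaces.

**Theorem 3.3.** *Let $E$ be smooth, strictly convex and reflexive, and suppose that it satisfies (H). Let $\{\lambda_n\}$ be any diminishing, non-summable sequence. Then there are a maximal monotone operator $L:E\to2^{E^*}$ with $0\in L0$ and a unit vector $x_1$ such that the sequence (1.3) is bounded but does not converge weakly. Moreover, it has a weak cluster point that is not a zero of $L$.*

We derive this from a realization result. Fix an even mollifier supported in $[-1,1]$. Fix $C_0\ge1$ that bounds the derivatives of orders $1,\dots,5$ of every mollified 1-Lipschitz function. Call a smooth function *slow* if its derivatives of these orders are bounded by $C_0$.

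**Definition 3.4.** An *$\eta$-schedule* consists of functions of $\theta\in\mathbb R$,
$$D>0,\qquad V>0,\qquad y\in\mathcal Y,\qquad c_{il}\in[0,2c_0]\quad(i=1,2,3;\ l\ge0),$$
with the following properties.

- **(S1)** The functions $\ln D$, $\ln V$, $y_i$, $c_{il}$ are slow. Each $c_{il}$ has compact support, and $c_{i0}=0$.
- **(S2)** $D\ge\eta^{-4}$ and $\int D^{-1/2}\,d\theta\le\eta$.
- **(S3)** The vector $\xi$ with coordinates $\xi_i=y_i^{p-1}\sum_l2^{-l-1}e(c_{il})$ satisfies $VD^{-3}\,d\xi/d\theta=Sy$.

**Proposition 3.5.** *Assume (H). There are $\eta\in(0,1)$ and $C>0$, depending only on $(p,X)$, with the following property. Take an $\eta$-schedule and a non-summable positive sequence $\{\lambda_n\}$ such that*
$$\lambda_nV(\theta)\le1\qquad(0\le\theta\le n). \tag{3.2}$$
*Then there are a maximal monotone $L:E\to2^{E^*}$ with $0\in L0$, a sequence $\{x_n\}\subset\ell_p(X)$ satisfying (1.3), and numbers $0=\theta_1<\theta_2<\cdots\to\infty$ such that:*

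*(i) $\theta_{n+1}-\theta_n\le D(\theta_n)^{-2}$, and $\|x_n\|$ decreases from $1$ to a positive limit;*

*(ii) a fixed bounded linear map $\ell_p(X)\to\mathbb R^3$ sends each $x_n$ to $\|x_n\|\,y(\theta_n)$;*

*(iii) $\langle x_n-x_{n+1},Jx_n-Jx_{n+1}\rangle\ge C^{-1}\lambda_n^2V(\theta_n)^2D(\theta_n)^{-4}$.*

*Proof.* All constants below depend only on $(p,X)$ and the objects fixed above. They do not depend on the schedule or on $\eta$, which is taken sufficiently small.

Introduce the variable $s=\int_0^\theta D$, and put
$$v=VD^{-2},\qquad w=vD^{-3/2}.$$
Since $\partial_s=D^{-1}\partial_\theta$, the $k$-th $s$-derivative of a slow function is $O(D^{-k})$ for $1\le k\le5$. Condition (S3) becomes
$$v\,\partial_s\xi=Sy. \tag{3.3}$$
We compare two parameter values $s$ and $r$, and write $\tau=s-r$. Functions of one variable are evaluated at $s$, and a tilde interchanges $s$ and $r$. The symbols $\partial_1,\partial_2$ denote derivatives in the first and second argument.

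**Step 1: a curve in the unit sphere.** Choose $\chi\ge0$ supported in $[-1,1]$ such that $\chi$ and $\chi^{p-1}$ are smooth and $\sum_{k\in\mathbb Z}\chi(\theta-k)^p=1$. One obtains it by normalizing the bump $\exp(-1/(1-\theta^2))$.

Let $\Omega$ be a disjoint union of copies of $\mathbb T\times[1,4]$, called blocks. Define the measure on $\Omega$ and the vector $u(s)\in L_p(\Omega;Y)$ as follows.

| Block | Measure | Value of $u(s)$ at $(\alpha,\omega)$ |
|---|---|---|
| $(i,l)$ | $\epsilon_02^{-l-1}d\alpha\,d\nu_0$ | $y_i\big(\mathbf a+c_{il}\cos(\alpha+\omega s)\,\mathbf b\big)$ |
| $k\in\mathbb Z$ | $d\alpha\,d\nu_0$ | $m^{1/p}\chi(\theta-k)\,\lVert\cos\rVert_p^{-1}\cos(\alpha+\omega s)\,\mathbf a$ |
| $(k,\pm)$, $k\in\mathbb Z$ | $d\alpha\,d\nu_1$ | $m_\pm^{1/p}\chi(\theta-k)\,\varphi(\alpha\pm\omega s)$ |

Fix $\epsilon_0>0$ so that the contribution $m_0(s)$ of the first row to $\|u(s)\|^p$ is at most $\frac12$ for every schedule. Put
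$$m=1-m_0-2D^{-3/4}\in[\tfrac14,1].$$
We shall choose $m_\pm>0$ with $m_++m_-=2D^{-3/4}$, so that $\|u(s)\|=1$.

Let $P(s,r)=\langle u(r),Ju(s)\rangle$. Integrating block by block and using (2.2), we find
$$P=\epsilon_0\,\xi\cdot\tilde y+R\,G(\tau)+R_+\Gamma(\tau)+R_-\Gamma(-\tau), \tag{3.4}$$
where
$$\Xi=\sum_k\chi(\theta-k)^{p-1}\chi(\tilde\theta-k)\in[0,1],\qquad R_\pm=m_\pm^{1/q}\,\tilde m_\pm^{1/p}\,\Xi,$$
$$R=m^{1/q}\tilde m^{1/p}\,\Xi+\epsilon_0\sum_{i,l}2^{-l-1}y_i^{p-1}\tilde y_i\,\tilde c_{il}\int h'(c_{il}\cos\alpha)\cos\alpha\,d\alpha .$$
The function $R$ does not involve $m_\pm$. Its derivatives in $(\theta,\tilde\theta)$ of orders $0,\dots,5$ are bounded. Now define
$$\Lambda(s)=\Big(\frac{v'}vR+\partial_1R-\partial_2R\Big)(s,s),\qquad m_\pm=D^{-3/4}\mp\frac\Lambda{2\beta}. \tag{3.5}$$
The function $D\Lambda$ and its first four $\theta$-derivatives are bounded. Thus $m_\pm$ is comparable to $D^{-3/4}$, and the first four $\theta$-derivatives of $\ln m_\pm$ are bounded. In particular, $P$ is smooth, and its derivatives in $(s,r)$ of orders $0,\dots,4$ are bounded.

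By Young's inequality, $1-P$ is the integral over $\Omega$ of the nonnegative function
$$\tfrac1q\|u\|_Y^p+\tfrac1p\|\tilde u\|_Y^p-\langle\tilde u,ju\rangle .$$
Keeping only the second row of the table gives
$$1-P\ge\frac mq+\frac{\tilde m}p-m^{1/q}\tilde m^{1/p}\,\Xi\,G(\tau)\ge\tfrac14\min\{1,1-G(\tau)\}\ge C^{-1}\sigma(\tau). \tag{3.6}$$
Since $P(s,s)=1$, it follows that $\partial_1P(s,s)=0$.

**Step 2: cancellation of the first-order terms.** Put $K=v\partial_1P+\widetilde{v\partial_1P}$. We claim that
$$|K|\le C\eta\,(w+\tilde w)\,\sigma(\tau). \tag{3.7}$$
The function $K$ is symmetric and vanishes on the diagonal, so its gradient also vanishes there.

By (3.3) and the skewness of $S$, the first term of (3.4) contributes nothing to $K$. Therefore
$$K=K_0G(\tau)+K_1G'(\tau)+K_2\Gamma'(\tau)+\tilde K_2\Gamma'(-\tau)+K_3\Gamma(\tau)+\tilde K_3\Gamma(-\tau), \tag{3.8}$$
where
$$K_0=v\partial_1R+\widetilde{v\partial_1R},\qquad K_1=vR-\widetilde{vR},$$
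$$K_2=vR_+-\widetilde{vR_-},\qquad K_3=v\partial_1R_++\widetilde{v\partial_1R_-}.$$

Suppose first that $|\theta-\tilde\theta|>2$. Then $K_2$, $K_3$, $\tilde K_2$ and $\tilde K_3$ vanish. Also $|\tau|\ge1$ and $|\tau|\ge C^{-1}\max\{D,\tilde D\}$. Hence
$$|K|\le C(v+\tilde v)\tau^{-2}\le C(vD^{-2}+\tilde v\tilde D^{-2}),$$
which gives (3.7).

Now fix $s$ and let $r$ range over the interval where $|\theta-\tilde\theta|\le2$. There $\tilde D$ and $\tilde v$ are comparable to $D$ and $v$. For $i=0,1,2$, the $i$-th $r$-derivatives of $K_0,K_1,K_2,K_3$ are respectively
$$O(vD^{-1-i}),\qquad O(vD^{-i}),\qquad O(vD^{-3/4-i}),\qquad O(vD^{-7/4-i}).$$
The last two bounds also hold for $\tilde K_2$ and $\tilde K_3$. At $r=s$ we have
$$K_0=-2K_3,\qquad K_1=0,\qquad\partial_2K_1=-v\Lambda,\qquad K_2=\tilde K_2=-v\Lambda/\beta .$$
The first equality follows from $K(s,s)=0$, and the last two from (3.5).

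By Taylor's formula, each of the functions
$$K_0,\qquad K_1-v\Lambda\tau,\qquad K_2+v\Lambda/\beta,\qquad\tilde K_2+v\Lambda/\beta$$
is $O\big(vD^{-7/4}(1+\tau^2)\big)$, together with its first two $r$-derivatives. The leading terms just removed contribute to (3.8) exactly
$$v\Lambda\Big(\tau G'(\tau)-\beta^{-1}\big(\Gamma'(\tau)+\Gamma'(-\tau)\big)\Big),$$
which is zero by (2.3). Since $G$ and $\Gamma'$ are Schwartz functions and $\Gamma$ is bounded,
$$|K|+|\partial_2^2K|\le CvD^{-7/4}\le C\eta w .$$
As $K$ and $\partial_2K$ vanish at $r=s$, this proves (3.7).

**Step 3: damping.** For $s\ge0$ put
$$\rho(s)=\exp\Big(-\int_0^sD^{-3/2}\,ds\Big),\qquad x(s)=\rho(s)u(s).$$
By (S2), $e^{-\eta}\le\rho\le1$. Define
$$\Pi(s,r)=\langle x(r),Jx(s)\rangle=\rho\tilde\rho P,\qquad\mathcal A(s,r)=-v\,\partial_1\Pi=\rho\tilde\rho\,(wP-v\partial_1P).$$
Then $\mathcal A(s,s)=\rho^2w$, and
$$\begin{aligned}Q(s,r)&:=\mathcal A(s,s)+\mathcal A(r,r)-\mathcal A(s,r)-\mathcal A(r,s)\\&=(\rho-\tilde\rho)(\rho w-\tilde\rho\tilde w)+\rho\tilde\rho\big(w(1-P)+\tilde w(1-\tilde P)+K\big).\end{aligned}$$
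We have $|\rho-\tilde\rho|\le\eta\min\{1,|\tau|\}$, and $\ln(\rho w)$ is $C$-Lipschitz in $s$. So the first product is at most $C\eta(w+\tilde w)\sigma(\tau)$ in absolute value. For small $\eta$, (3.6) and (3.7) yield
$$Q\ge C^{-1}(w+\tilde w)\,\sigma(\tau). \tag{3.9}$$

Also, by (3.6),
$$\langle x(s)-x(r),Jx(s)-Jx(r)\rangle=(\rho-\tilde\rho)^2+\rho\tilde\rho\,(2-P-\tilde P)\ge C^{-1}\sigma(\tau). \tag{3.10}$$
Dividing by $\tau^2$ and letting $r\to s$ gives $\partial_1\partial_2\Pi(s,s)\ge C^{-1}$.

**Step 4: the discrete sequence.** Put $s_1=0$ and $\theta_n=\theta(s_n)$. Suppose that $s_n$ is defined and $\theta_n\le n$. By (3.2),
$$\ell_0:=\lambda_nv(s_n)\le D(\theta_n)^{-2}.$$
For $\ell\in[\ell_0/2,2\ell_0]$ and $s=s_n+\ell$, consider the function
$$\mathcal E(r)=\frac{\Pi(s_n,r)-\Pi(s,r)}{\lambda_n}-\mathcal A(s,r).$$
We have $\lambda_nv(s)=\ell_0+O(\ell_0^2)$. Taylor's formula in the first variable therefore gives, uniformly in $r\ge0$,
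$$\lambda_n\mathcal E^{(i)}(r)=(\ell_0-\ell)\,\partial_1\partial_2^i\Pi(s,r)+O(\ell_0^2),\qquad i=0,1,2. \tag{3.11}$$
For small $\eta$, the number $\mathcal E'(s)$ is thus positive at $\ell=\ell_0/2$ and negative at $\ell=2\ell_0$. Choose $\ell$ with $\mathcal E'(s)=0$, and set $s_{n+1}=s$ and $\mathcal E_{n+1}=\mathcal E$.

By (3.11), this choice forces $|\ell-\ell_0|\le C\ell_0^2$. Using (3.11) again,
$$|\mathcal E_{n+1}^{(i)}|\le C\ell_0^2/\lambda_n\le C\eta\,w(s_{n+1}),\qquad i=0,1,2.$$
Consequently, for $n\ge2$ and $r\ge0$,
$$|\mathcal E_n(s_n)|\le C\eta\,w(s_n),\qquad|\mathcal E_n(r)-\mathcal E_n(s_n)|\le C\eta\,w(s_n)\,\sigma(r-s_n). \tag{3.12}$$
Furthermore,
$$\theta_{n+1}-\theta_n\le2\eta^4\ell_0\le D(\theta_n)^{-2}\le1,$$
so the induction continues. If $\{s_n\}$ were bounded, then $v(s_n)$ would be bounded away from zero and $\sum\lambda_n$ would converge. Hence $s_n\to\infty$ and $\theta_n\to\infty$.

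Put $x_n=x(s_n)$ and $a_{n+1}=(Jx_n-Jx_{n+1})/\lambda_n$. Then
$$\langle x(r),a_n\rangle=\mathcal A(s_n,r)+\mathcal E_n(r).$$
For small $\eta$ and all $n,k\ge2$, (3.9) and (3.12) give
$$\begin{aligned}\langle x_n-x_k,a_n-a_k\rangle&\ge Q(s_n,s_k)-C\eta\big(w(s_n)+w(s_k)\big)\sigma(s_n-s_k)\ge0,\\ \langle x_n,a_n\rangle&\ge\big(\rho(s_n)^2-C\eta\big)w(s_n)\ge0.\end{aligned} \tag{3.13}$$

**Step 5: transfer to $\ell_p(X)$.** Regard the $x_n$ as $X$-valued functions on $\Omega\times\operatorname{supp}\zeta$. Since $\theta_n\to\infty$, only finitely many $x_n$ are nonzero on any given block of the second or third row. On a block of the first row, all but finitely many are multiples of $\mathbf a$. Thus, on each block, all the $x_n$ are scalar multiples of finitely many continuous functions $f_1,\dots,f_d$ on a compact set.

By Carathéodory's theorem, some finitely supported positive measure on that set gives the same integrals to the finitely many continuous functions $\langle f_i,jf_k\rangle$. Replace the measure on every block in this way. The resulting space is isometric to $\ell_p(X)$. By homogeneity of $j$, all the numbers $\langle x_k,jx_n\rangle$ are unchanged, even block by block. So are the norms $\|x_n\|$ and the numbers $\langle x_k,Jx_n\rangle$. They also remain unchanged when $\ell_p(X)$ is embedded isometrically in the smooth space $E$.

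Define $a_{n+1}=(Jx_n-Jx_{n+1})/\lambda_n$ again, now in $E^*$. By (3.13), the set
$$\{(0,0)\}\cup\{(x_n,a_n):\ n\ge2\}$$
is monotone. Let $L$ be a maximal monotone extension of it. Then $Jx_n\in Jx_{n+1}+\lambda_nLx_{n+1}$, which is (1.3).

Assertion (i) follows from Step 4 and $\|x_n\|=\rho(s_n)$. On the block $(i,0)$, the vector $x_n$ equals $\|x_n\|y_i(\theta_n)$ times a fixed nonzero vector, which gives (ii). Finally, (iii) follows from (3.10) and $\ell_0/2\le s_{n+1}-s_n\le1$. □

*Proof of Theorem 3.3.* Fix $\eta$ as in Proposition 3.5. We build a schedule containing infinitely many of the round trips of Lemma 2.6.

For $l\ge1$, take the trip with $\delta=2^{-l-1}$. Substitute $t=\epsilon_l\theta$, with $\epsilon_l>0$ so small that its components are slow. The trip then occupies a $\theta$-interval of some length $T_l$. Choose numbers $D_l\ge\eta^{-4}$ growing so quickly that
$$2\sum_{l\ge1}D_l^{-1/2}(T_l+6)\le\eta$$
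and that $V_l:=D_l^3/\epsilon_l$ is increasing. None of these choices depends on where the trips are placed.

Since $\lambda_n\to0$, the function
$$W(\theta)=\Big(\sup_{n\ge\theta-1}\lambda_n\Big)^{-1}$$
is nondecreasing, has a positive infimum, and tends to infinity. Place the trips successively on intervals $I_l\subset(0,\infty)$ of length $T_l$, and let $I_l^+$ be the 1-neighbourhood of $I_l$. By placing each interval far enough to the right of the preceding ones, we ensure the following.

- The $I_l^+$ are disjoint, and the 1-Lipschitz function $f(\theta)=\inf_l\big(\ln D_l+\operatorname{dist}(\theta,I_l^+)\big)$ equals $\ln D_l$ on $I_l^+$.
- There is a nondecreasing 1-Lipschitz function $g\le\ln W$ that equals $\ln V_l$ on $I_l^+$.

For the second property, start $g$ at a small enough constant. Keep it constant until $W\ge V_l$, let it rise with slope one to $\ln V_l$, and place $I_l^+$ after that.

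Let $\ln D$ and $\ln V$ be the mollifications of $f$ and $g$. On $I_l$, let $y$ and $c_{il}$ be given by the $l$-th trip. Put $c_{il}=0$ elsewhere, $c_{i0}=0$, and $y=\mathbf 1$ outside the intervals $I_l$.

Condition (S1) is clear. Condition (S2) follows from the choice of $D_l$ and the bound
$$D(\theta)^{-1/2}\le2\sum_lD_l^{-1/2}\exp\big(-\tfrac12\operatorname{dist}(\theta,I_l^+)\big).$$
On $I_l$ we have $VD^{-3}=1/\epsilon_l$, so (S3) is the equation of Lemma 2.6. Elsewhere both sides of (S3) vanish. For $\theta\le n$ we have $V(\theta)\le W(\theta+1)\le1/\lambda_n$, which is (3.2).

Let $L$, $x_n$ and $\theta_n$ be given by Proposition 3.5. Since $D(\theta)\to\infty$, we have $\theta_{n+1}-\theta_n\to0$. The Lipschitz function $y$ equals $\mathbf 1$ between trips and comes within $C2^{-l}$ of $y^\circ$ on $I_l$. Hence both $\mathbf 1$ and $y^\circ$ are cluster points of $\{y(\theta_n)\}$. By (i) and (ii), the bounded sequence $\{x_n\}$ has two distinct weak cluster points $z,z'\in\ell_p(X)$.

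Suppose that both were zeros of $L$. By (2.1), $\phi(z,x_n)$ and $\phi(z',x_n)$ would be nonincreasing, so $\langle z-z',Jx_n\rangle$ would converge. By (i), so would $\langle z-z',jx_n\rangle$. The map $j$ is weakly sequentially continuous on $\ell_p(X)$, because it acts coordinatewise and $\dim X\le2$. Thus $\langle z-z',jz-jz'\rangle=0$, which contradicts strict convexity. □

**Corollary 3.6.** *Let $E=\ell_p(X)$, $X\ne\{0\}$, be 2-uniformly convex and uniformly smooth, and let $\{\lambda_n\}$ be diminishing. Algorithm 3.1 converges weakly to a solution, for every problem (1.1) and all starting points, if and only if $E$ is a Hilbert space and $\sum\lambda_n^2=\infty$.*

*Proof.* Sufficiency is Theorem 3.2(a). Theorem 3.2(c) shows that $\sum\lambda_n^2=\infty$ is necessary. This condition implies $\sum\lambda_n=\infty$, so Theorem 3.3 forces $E$ to be a Hilbert space. □

**Remark 3.7.** We comment on the scope of these results.

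1. Theorem 3.2(a) extends the weak convergence theorem of [4] to the splitting method of [1, 15].
2. Theorem 3.3 applies to every method that reduces to (1.3) when the forward operators vanish. This includes the Banach space forward-backward and Tseng methods without anchoring or averaging.
3. The step-sizes in Theorem 3.3 are fixed in advance, and $L$ depends on them. We do not claim that $L$ is single-valued or continuous. Weak convergence of the whole sequence remains undecided here in infinite-dimensional non-Hilbert spaces that fail (H).

## 4. Illustrations and applications

In a Hilbert space, (1.3) with $\lambda_n=\lambda$, $0\in L0$ and $\|x_1\|=1$ satisfies
$$\operatorname{dist}(0,Lx_{n+1})\le\frac1{\lambda\sqrt n}$$
by [4]. Cai et al. [5] showed that a class of optimistic learning methods has no uniform last-iterate rate on matrix games. Proposition 3.5 gives a result of this kind for the exact proximal point algorithm and a single operator.

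**Theorem 4.1.** *Let $E$ be as in Theorem 3.3, let $\lambda>0$, and let $\varepsilon_n\to0$. There are a maximal monotone $L$ with $0\in L0$ and a unit vector $x_1$ such that (1.3), with $\lambda_n=\lambda$, satisfies*
$$\min\big\{\|x_{n+1}-x_n\|,\ \operatorname{dist}(0,Lx_n)\big\}\ge\varepsilon_n$$
*for infinitely many $n$.*

*Proof.* Take $y=\mathbf 1$, $c_{il}=0$ and $V=1/\lambda$. Let $0<t_l\uparrow\infty$ and $D_l=4^lD_0$, and let $\ln D$ be the mollification of
$$\inf_l\big(\ln D_l+|\theta-t_l|\big).$$
For large $D_0$ this is an $\eta$-schedule satisfying (3.2), whatever the $t_l$ are.

Apply Proposition 3.5. For each $l$ there is an $n\ge t_l$ with $\theta_n\in[t_l,t_l+1]$. For this $n$, (iii) gives
$$b_n:=\langle x_n-x_{n+1},Jx_n-Jx_{n+1}\rangle\ge C^{-1}D_l^{-4},$$
with $C$ independent of the $t_l$. All iterates lie in the unit ball, so $b_n\le2\|x_n-x_{n+1}\|$. For $a\in Lx_n$, monotonicity gives
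$$b_n\le\lambda\langle x_n-x_{n+1},a\rangle\le2\lambda\|a\|.$$
It remains to choose $t_l$ so that $2\max\{1,\lambda\}\,\varepsilon_n\le C^{-1}D_l^{-4}$ for all $n\ge t_l$. □

**Example 4.2.** Let $\lambda_n=(n+1)^{-a}$ with $a>0$. In a Hilbert space of dimension at least two, Algorithm 3.1 converges weakly to a solution of every problem (1.1) exactly when $a\le\frac12$. The same threshold holds in $\mathbb R^4$ with the $\ell_{1.5}$ norm, the space used in [1, Example 4.2] with $a=1$. In the full space $\ell_{1.5}$ no value of $a$ works, and neither does $\lambda_n=1/\ln(n+2)$.

**Example 4.3.** For $p\ne2$, the spaces $L_p[0,1]$ and $W^{1,p}(\mathbb R^d)$ with their usual $p$-norms contain $\ell_p$ isometrically, as one sees from disjointly supported functions. So does the Schatten class $S_p$, through diagonal matrices. Theorems 3.3 and 4.1 hold in all of them.

**Example 4.4.** Let $X$ be $\mathbb R^2$ with the $\ell_r$ norm, $1<r<2$, and let $E=\ell_2(X)$. This space is 2-uniformly convex and uniformly smooth. Its duality map is weakly sequentially continuous, so (1.3) converges weakly whenever $L$ has a zero and $\inf\lambda_n>0$, by [8]. Its Banach–Mazur distance from $\ell_2$ is at most $2^{1/r-1/2}$, which tends to $1$ as $r\to2$. Nevertheless, $E$ satisfies (H). An arbitrarily small change of the Hilbert norm can therefore destroy both the Brézis–Lions convergence theorem and its rate.

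**Conclusion.** Without strong monotonicity, diminishing step-sizes solve every problem (1.1) in a Hilbert space of dimension at least two precisely when their squares are not summable. In the smooth, strictly convex, reflexive spaces satisfying (H), no diminishing, non-summable sequence guarantees weak convergence, even for the proximal point algorithm. In those spaces a guarantee requires another step-size rule, a modified iteration, or further assumptions on the operators.
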